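# A Short Proof of Schäl's Theorem on Stationary Optimal Plans

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Blackwell [2] and Strauch [14] developed dynamic programming on Borel spaces, and Schäl [11] extended their model to discount factors which depend on states and actions. His main theorem ([11], Theorem 7.2) asserts that a stationary optimal plan exists and that the optimal $n$-stage returns converge to the optimal total return. It assumes compact action sets with a common countable dense set, continuity in the action, an expected positive reward which is finite and has vanishing tails, and a local bound on the optimal $n$-stage returns. We give a short proof under these same hypotheses. The same construction yields his companion result ([11], Theorem 8.2): with bounded rewards and a uniform discounting condition, stationary $\varepsilon$-optimal plans exist without compactness.

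The proof in [11] quotes a theorem on measurable maximizers (see [12]) and two identities from Hinderer's general theory [7], one for the $n$-stage returns and one for the tails. The later treatments of Schäl [13], Hernández-Lerma and Lasserre [6], Bäuerle and Rieder [1], and Feinberg and Kasyanov [5] cover semicontinuous models, which we do not consider. Their route, the simplest earlier one known to us, uses compactness for two purposes. A selection theorem supplies measurable maximizers, and an interchange of limit and maximum carries the optimality equation to the infinite horizon. A measurable maximum theorem is also used for compact action sets in the recent work [9] on variable discounting.

Our proof needs neither of these two steps, nor Hinderer's theory. For each horizon we take the first action on a fixed countable list which is nearly best. A limit point of these actions is then optimal. Compactness is used once, to obtain this limit point, and its measurability comes from the upper limit of one real sequence. Fatou's lemma replaces the identity for the tails. Apart from the construction of the decision process, we use only Fubini's theorem and the convergence theorems for integrals.

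Several ingredients are old. The closest earlier work is Schäl [13], which shows, by way of exact maximizers, that limit points of $n$-stage optimal decisions are optimal. That limit points can be chosen measurably is also known; see Cohn [3], Schäl [12], and [10], Lemma 7.1. Our proof of this fact combines Marczewski's characteristic function of a sequence of sets [15] with a measurable subsequence as in Kabanov and Stricker [8]. Choosing the first good action is familiar from countable models [2]. The reduction to a dense set, the estimate in Lemma 5.1 and the proof of Lemma 6.2 follow [11], and the concluding iteration goes back to [4] and [14]. The contribution here is the arrangement, in which one elementary lemma on limit points replaces both the selection theorem and the interchange argument.

## 2. The Decision Model

The data are those of [11].

(i) The state space $S$ and the action space $A$ are non-empty Borel subsets of Polish spaces.

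(ii) $D\subset S\times A$ is measurable, and its section $D_s$ consists of the actions admissible at $s$. The set $D^S$ of measurable maps $f\colon S\to A$ with $f(s)\in D_s$ for all $s$ is non-empty.

(iii) $q$ is a transition probability from $D$ to $S$.

(iv) The discount factor $\beta\colon D\times S\to[0,\infty)$ is bounded and measurable.

(v) The reward $r\colon D\times S\to[-\infty,\infty]$ is measurable, and $\bar r(s,a)=\int q(s,a,dt)\,r(s,a,t)$ exists.

Plans $\pi=(\pi_n)$ may be randomized and may depend on the whole history. A plan and an initial state $s$ determine a process $(s_1,a_1,s_2,\dots)$ with $s_1=s$, whose expectation we denote by $E^s_\pi$. With the convention $0\cdot\infty=0$, put
$$b_0=1,\qquad b_n=\prod_{\nu=1}^n\beta(s_\nu,a_\nu,s_{\nu+1}),\qquad r_n=b_{n-1}\,r(s_n,a_n,s_{n+1}).$$

For $f\in D^S$, the stationary plan $f^{(\infty)}$ uses $f$ at every stage. The plan $(f,\sigma)$ uses $f$ once and then starts the plan $\sigma$. Finally, $\pi^{sa}$ is the continuation of $\pi$ after the first state $s$ and action $a$, that is, $\pi^{sa}_n(h,\cdot)=\pi_{n+1}((s,a,h),\cdot)$.

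## 3. Selection of Limit Points

**Lemma 3.1.** *Let every $D_s$ be compact, and let $f_1,f_2,\ldots\in D^S$. Then there is an $f\in D^S$ such that, for every $s$, some subsequence of $(f_n(s))$ converges to $f(s)$.*

*Proof.* Let $G_1,G_2,\dots$ be a base for the topology of $A$, and put
$$c(a)=\sum_{j\ge1}3^{-j}\,1_{G_j}(a).$$
If exactly one of $a,a'$ lies in $G_j$, then
$$|c(a)-c(a')|\ge \tfrac12\,3^{-j}.\tag{3.1}$$
Indeed, the first index $i\le j$ at which the indicators differ contributes $3^{-i}$, and the later ones contribute at most $\frac12 3^{-i}$ together.

Let $x(s)=\limsup_n c(f_n(s))$, and let $n_k(s)$ be the least $n\ge k$ with $|c(f_n(s))-x(s)|<1/k$. These functions are measurable, and hence so is $g_k(s)=f_{n_k(s)}(s)$.

Fix $s$. By compactness, $(g_k(s))$ has a limit point $a\in D_s$. Each $G_j$ containing $a$ contains $g_k(s)$ for infinitely many $k$. Since $c(g_k(s))$ converges, (3.1) shows that it contains $g_k(s)$ for all large $k$. Thus $g_k(s)\to a$. The map $f=\lim_k g_k$ is therefore defined everywhere and measurable. It has the required property because $n_k(s)\to\infty$. ∎

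## 4. The Assumptions

For a function, $\|\cdot\|$ denotes the supremum norm, and for a signed measure it denotes the total variation. Put
$$W_n(s)=\sup_\pi E^s_\pi\sum_{\nu\ge n}r_\nu^+ .$$
We shall never integrate $W_n$, so its measurability is irrelevant. The following assumptions are in force from now on.

**Assumption A.** Some countable set $A'=\{e_1,e_2,\dots\}\subset A$ meets every $D_s$ in a dense subset of $D_s$.

**Assumption B.** For every $s$, $W_1(s)<\infty$ and $W_n(s)\to0$.

**Assumption C.** For all $s,t$, the functions $\bar r(s,\cdot)$ and $\beta(s,\cdot,t)$ are continuous on $D_s$, and $a\mapsto q(s,a,\cdot)$ is continuous on $D_s$ in total variation.

These are the standing assumptions of [11], except that we have left the compactness or local compactness clause out of Assumption A. The value $-\infty$ is allowed for $\bar r$.

By Assumption B, the returns
$$I^n_\pi(s)=E^s_\pi\sum_{\nu=1}^n r_\nu,\qquad I_\pi(s)=E^s_\pi\sum_{\nu=1}^\infty r_\nu$$
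are well defined measurable functions, bounded above by $W_1$. Monotone convergence, applied separately to $\sum r_\nu^+$ and $\sum r_\nu^-$, gives
$$I^n_\pi\to I_\pi.\tag{4.1}$$
The optimal returns are
$$u_n=\sup_\pi I^n_\pi\quad(u_0=0),\qquad v^*=\sup_\pi I_\pi .$$
A plan $\pi$ is *optimal* if $I_\pi=v^*$ on $S$, and *$\varepsilon$-optimal* if $I_\pi\ge v^*-\varepsilon$ on $S$.

A member of $D^S$ may be redefined at a single state, so any $a\in D_s$ can be the first action at $s$. Hence
$$\bar r(s,a)\le W_1(s).\tag{4.2}$$

## 5. The One-Stage Operators

Let $\|u\|_s$ be the supremum of $|u|$ over the union of the supports of the measures $q(s,a,\cdot)$, $a\in D_s$. Thus $|u|\le\|u\|_s$ almost everywhere for each of these measures. Let $M$ consist of the measurable $u\colon S\to[-\infty,\infty)$ with $\|u\|_s<\infty$ for all $s$. Whenever the positive part of the integral is finite, in particular for $u\in M$, put
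$$\tilde Lu(s,a)=\int q(s,a,dt)\,\beta(s,a,t)\,u(t),\qquad Lu=\bar r+\tilde Lu,\qquad Uu(s)=\sup_{a\in D_s}Lu(s,a).$$
For $f\in D^S$ we write $L_fu(s)=Lu(s,f(s))$ and $\tilde L_fu(s)=\tilde Lu(s,f(s))$.

We record two consequences of Fubini's theorem. First, let $J_\sigma(s)=E^s_\sigma\sum_\nu r_\nu^+$. Then $\tilde L_f^nJ_\sigma$ is the expectation of $\sum_{\nu>n}r_\nu^+$ under the plan which uses $f$ for $n$ stages and then starts $\sigma$. Hence
$$\tilde L_f^nJ_\sigma\le W_{n+1}.\tag{5.1}$$
Second, conditioning on the first transition gives
$$I^{n+1}_\pi(s)=\int\pi_1(s,da)\,LI^n_{\pi^{sa}}(s,a),\qquad\text{in particular}\qquad I^{n+1}_{(f,\sigma)}=L_fI^n_\sigma.\tag{5.2}$$
Here the positive and negative rewards are integrated separately. The results may be subtracted by Assumption B.

**Lemma 5.1.** *Fix $s\in S$. Let $w_k,w\in M$, with $w_k\to w$ pointwise and $C=\sup_k\|w_k\|_s<\infty$. If $a_k\to a$ in $D_s$, then $Lw_k(s,a_k)\to Lw(s,a)$.*

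*Proof.* We have $\bar r(s,a_k)\to\bar r(s,a)$ and
$$\Big|\tilde Lw_k(s,a_k)-\int q(s,a,dt)\,\beta(s,a_k,t)\,w_k(t)\Big|\le C\,\|\beta\|\,\|q(s,a_k,\cdot)-q(s,a,\cdot)\|\to0 .$$
The displayed integral tends to $\tilde Lw(s,a)$ by dominated convergence. ∎

**Lemma 5.2.** *Let $w\in M$ and $\varepsilon>0$. Then $Uw$ is measurable, and $L_gw\ge Uw-\varepsilon$ for some $g\in D^S$.*

*Proof.* By Lemma 5.1, $Lw(s,\cdot)$ is continuous. Hence $Uw(s)$ is the supremum of $Lw(s,e_i)$ over those $i$ with $(s,e_i)\in D$, and so $Uw$ is measurable. By (4.2), $Uw(s)\le W_1(s)+\|\beta\|\,\|w\|_s<\infty$. Let $g(s)$ be the first $e_i$ for which $(s,e_i)\in D$ and $Lw(s,e_i)\ge Uw(s)-\varepsilon$. For each $i$ these conditions define a measurable set of states, so $g$ is measurable. ∎

## 6. The Functions $u_n$ and $u_\infty$

**Lemma 6.1.** *Suppose that $\|u_n\|_s<\infty$ for all $n$ and $s$. Then, for every $n\ge0$:*

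(a) *$u_n\in M$, and for each $\varepsilon>0$ there is a plan $\sigma$ with $I^n_\sigma\ge u_n-\varepsilon$ on $S$;*

(b) *$u_{n+1}=Uu_n$.*

*Proof.* Statement (a) is trivial for $n=0$. Assume it for $n$, and fix $\varepsilon>0$. Take $\sigma$ from (a), and take $g$ from Lemma 5.2 with $w=u_n$. Put $\varepsilon'=(1+\|\beta\|)\varepsilon$. By (5.2),
$$u_{n+1}\le Uu_n\le L_gu_n+\varepsilon\le L_gI^n_\sigma+\varepsilon'=I^{n+1}_{(g,\sigma)}+\varepsilon'\le u_{n+1}+\varepsilon'.$$
Since $\varepsilon$ is arbitrary, (b) follows, and $u_{n+1}$ is measurable by Lemma 5.2. The same chain now gives (a) for $n+1$. ∎

Under the hypothesis of Lemma 6.1 we thus have $u_n=U^n0$, and Lemma 5.2 provides maps $f_n\in D^S$ with
$$L_{f_n}u_n\ge u_{n+1}-1/n\qquad(n\ge1).\tag{6.1}$$
Both of our stationary plans will come from this sequence.

**Lemma 6.2.** *The limit $u_\infty=\lim u_n$ exists pointwise in $[-\infty,\infty)$, and $v^*\le u_\infty$.*

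*Proof.* For $m\ge n$ we have $u_m\le u_n+W_{n+1}$. Letting first $m$ and then $n$ tend to infinity gives $\limsup u_m\le\liminf u_n$. The limit is at most $W_1$. By (4.1), $I_\pi=\lim I^n_\pi\le u_\infty$ for every $\pi$. ∎

## 7. Existence of Optimal Plans

**Theorem 7.1** ([11], Theorem 7.2). *Let Assumptions A, B and C hold. Suppose that, for every $s$, the set $D_s$ is compact and $\sup_n\|u_n\|_s<\infty$. Then there is an $f\in D^S$ with*
$$I_{f^{(\infty)}}=v^*=u_\infty .$$

*Proof.* Apply Lemma 3.1 to the maps $f_n$ of (6.1), and call the result $f$. Fix $s$, and pass to the limit in (6.1) along a subsequence for which $f_n(s)\to f(s)$. Since $u_\infty\in M$, Lemma 5.1 gives
$$u_\infty\le L_fu_\infty.\tag{7.1}$$

Next we bound the tail. For any $m$ and $\varepsilon>0$, Lemma 6.1(a) gives a plan $\sigma$ with $u_m^+\le J_\sigma+\varepsilon$. By (5.1), $\tilde L_f^nu_m^+\le W_{n+1}+\|\beta\|^n\varepsilon$. Let $\varepsilon\to0$, and then let $m\to\infty$. Fatou's lemma yields
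$$\tilde L_f^nu_\infty^+\le W_{n+1}<\infty.\tag{7.2}$$

Now start from $u_\infty\le u_\infty^+$ and apply $L_f$ repeatedly. By (7.1) and (5.2), induction gives
$$u_\infty\le I^n_{f^{(\infty)}}+\tilde L_f^nu_\infty^+ ,$$
where all integrals have finite positive parts by (5.1) and (7.2). The last term tends to zero by (7.2) and Assumption B. With (4.1) and Lemma 6.2 we conclude that
$$u_\infty\le I_{f^{(\infty)}}\le v^*\le u_\infty .\qquad∎$$

## 8. Existence of $\varepsilon$-Optimal Plans

Put $\delta_n=\sup_{\pi,s}E^s_\pi b_n$. Condition K of [11] states that $\delta_k<1$ for some $k$. For bounded rewards, this condition allows us to use the maps $f_n$ themselves. The sets $D_s$ need not be compact, or even closed.

**Theorem 8.1** (cf. [11], Theorem 8.2). *Let Assumptions A and C and condition K hold, and let $r$ be bounded. Then Assumption B and the hypothesis of Lemma 6.1 are satisfied. For every $\varepsilon>0$, the stationary plans $f_n^{(\infty)}$ given by (6.1) are $\varepsilon$-optimal for all large $n$.*

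*Proof.* Clearly $\delta_n\le\|\beta\|^n$. Conditioning on the first $n$ transitions gives $\delta_{n+k}\le\delta_n\delta_k$. Hence $d=\sum_{n\ge0}\delta_n<\infty$, and $\eta_n=\|r\|\sum_{\nu\ge n}\delta_\nu$ tends to zero. Since $E^s_\pi\sum_{\nu>n}|r_\nu|\le\eta_n$ for all $\pi$ and $s$, Assumption B holds, and
$$\|u_n\|\le\eta_0,\qquad\|u_{n+1}-u_n\|\le\eta_n,\qquad\|v^*-u_n\|\le\eta_n .$$

Fix $n$ and write $g=f_n$. By (6.1), $u_n\le L_gu_n+\eta_n+1/n$. Iterating $N$ times and using $\tilde L_g^\nu1\le\delta_\nu$, we obtain
$$u_n\le I^N_{g^{(\infty)}}+\eta_0\,\delta_N+d\,(\eta_n+1/n).$$
Letting $N\to\infty$ gives
$$v^*\le I_{f_n^{(\infty)}}+\eta_n+d\,(\eta_n+1/n).$$
The error term does not depend on the state and tends to zero as $n\to\infty$. ∎
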